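# UNIVERSAL PORTFOLIO SELECTION WITHOUT ESTIMATION

Claude

*Autonomous unpublished manuscript*

> Algoet (1992) proved that a single investment strategy attains the maximum growth rate of capital in every stationary ergodic market. We give a short self-contained proof. The capital is divided among countably many fixed lookup tables, so the strategy neither estimates a distribution nor solves an optimization problem. Rounding portfolios to a finite set reduces the analysis to a maximum of finitely many bounded conditional expectations, and this one quantity gives both the upper and the lower bound. Returns may vanish or be unbounded, and the growth rate may be infinite. The equipartition theorem of Algoet and Cover and a universal gambling scheme are corollaries. We also shorten the proof by Morvai, Yakowitz and Györfi of Algoet's prediction theorem.

*Key words and phrases.* Portfolio selection, log-optimum investment, universal gambling, universal prediction, stationary ergodic process.

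## 1. Introduction.

Let $\{X_t\}$ be a stationary ergodic sequence of nonzero vectors in $\mathbb R_+^m$. The coordinate $X_t^j$ is the value at the end of period $t$ of one unit of money placed in stock $j$ at its beginning. A portfolio is a vector $b$ in the unit simplex $\mathscr B$, and its return is $(b,X_t)=\sum_j b^jX_t^j$. A strategy $\{b_t\}_{t\ge0}$ is nonanticipating if $b_t$ is a measurable function of $X^t=(X_0,\dots,X_{t-1})$. In $n$ periods it turns one unit of capital into

$$S_n=\prod_{0\le t<n}(b_t,X_t).$$

Extend the process to negative times, and write $X=X_0$ and $X^-=(\dots,X_{-2},X_{-1})$. The benchmark is the maximum growth exponent given the infinite past,

$$W(X|X^-)=\sup_b E\{\log(b,X)\},$$

where $b$ ranges over the $\sigma(X^-)$-measurable portfolios for which the expectation exists. Logarithms are natural. With $|x|=\sum_jx^j$, we assume only that $E\{\log|X|\}$ exists in $[-\infty,\infty]$. Section 2.1 explains why this is no restriction.

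**PROBLEM 1** (Universal portfolio selection). Find one nonanticipating strategy whose capital $\hat S_n$ satisfies, in every such market,

$$\frac1n\log\hat S_n\to W(X|X^-)\quad\text{a.s.}\tag{1}$$

The main theorem of Algoet (1992), his Theorem 9, states that this problem has a solution. His first proof rests on a universal prediction scheme. His simpler proof, in Section 4.3 of that paper, combines strategies that are log-optimum for empirical conditional distributions. It uses the weak convergence of those distributions and Breiman's generalized ergodic theorem. It also uses several results of Algoet and Cover (1988): measurable selection of log-optimum portfolios, their behavior under weak convergence, convergence of the maximum growth exponent along increasing information fields, and asymptotic optimality and equipartition. The histogram, kernel and nearest neighbor strategies of Györfi and Schäfer (2003), Györfi, Lugosi and Udina (2006) and Györfi, Udina and Walk (2008) likewise combine empirical log-optimum portfolios, whose convergence must then be analyzed.

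In Section 2 we solve Problem 1 without these results. Each component of our strategy is a fixed table, so its growth rate is an ordinary ergodic average. Each maximization in the proof is over a finite set, so we do not even need to know that log-optimum portfolios exist. The equipartition theorem, an input to Algoet's proof, becomes a corollary. Section 3 treats the special case of gambling.

The separate ingredients have precedents. Algoet (1992) divides capital into countably many accounts and normalizes the returns. Mixtures of fixed portfolio rules go back to Cover (1991) and Cover and Ordentlich (1996), and mixing all rational Markov tables is a familiar device in source coding. Closest to our construction are Vovk (2006), who aggregates a dense sequence of continuous stationary rules under a continuous loss, and Cuchiero, Schachermayer and Wong (2019), who attain the log-optimum rate by mixing Lipschitz rules when the market weights form a strictly positive ergodic Markov process. Bounding all strategies by a martingale strong law is the method of Algoet (1994). Multiplicative comparison of nearby portfolios is used by Blum and Kalai (1999). Our contribution is to combine these ideas, rounding before any conditional expectation is taken, so that the general theorem needs no continuity or selection theory.

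**PROBLEM 2** (Universal prediction). For a stationary ergodic process in a Polish space, find estimates based on $X^{-t}=(X_{-t},\dots,X_{-1})$ that converge weakly almost surely to $P(dx|X^-)$, whatever the law of the process.

Ornstein (1978) solved this problem for finite alphabets and Algoet (1992) in general. Morvai, Yakowitz and Györfi (1996) found a much simpler solution. Section 4, which is independent of Sections 2 and 3, gives a shortened version of their argument.

We work on the two-sided sequence space with left shift $T$, and put $\mathscr F_t=\sigma(X_s:s<t)$. Fix a countable base $O_1,O_2,\dots$ for the topology of the state space. For a market, take the relatively open boxes with rational corners. The *context of order $l$* at time $t$ is the binary matrix

$$Z_t^l=\big(1\{X_{t-s}\in O_i\}\big)_{1\le i,s\le l}.$$

The finite fields $\mathscr G_l=\sigma(Z_0^l)$ increase with $l$ and together generate $\mathscr F_0=\sigma(X^-)$.

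The proof of (1) quotes two textbook theorems; see Durrett (2019). Birkhoff's theorem says that, for ergodic $T$, we have $n^{-1}\sum_{0\le t<n}g\circ T^t\to E\{g\}$ a.s. whenever $E\{g\}$ exists. (The infinite cases follow by truncation.) Lévy's theorem says that $E\{g|\mathscr G_l\}\to E\{g|\mathscr F_0\}$ a.s. for bounded $g$. We also use the following classical strong law.

**LEMMA 1.** *Let $\{\mathscr H_t\}$ be increasing $\sigma$-fields, and let $V_t$ be uniformly bounded random variables such that $V_t$ is $\mathscr H_{t+1}$-measurable. Then*

$$\frac1n\sum_{0\le t<n}\big(V_t-E\{V_t|\mathscr H_t\}\big)\to0\quad a.s.$$

PROOF. The summands are orthogonal and bounded by a constant $K$, so their sum $M_n$ satisfies $E\{M_n^2\}\le K^2n$. Thus $\sum_r(M_{r^2}/r^2)^2$ has finite mean, and $M_{r^2}/r^2\to0$ a.s. Finally, $|M_n-M_{r^2}|\le2rK$ for $r^2\le n<(r+1)^2$. □

## 2. Universal portfolio selection schemes.

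### 2.1. *Investment with known distribution.*

We first remove the part of the return that does not depend on the investor. Put

$$h_t(b)=\log\frac{(b,X_t)}{|X_t|}\in[-\infty,0],\qquad A_n=\prod_{0\le t<n}|X_t|,$$

so that $\log(S_n/A_n)=\sum_{0\le t<n}h_t(b_t)$. Let

$$w=\sup_bE\{h_0(b)\},$$

the supremum being over all $\mathscr F_0$-measurable portfolios. The uniform portfolio $\beta=(1/m,\dots,1/m)$ has $h_t(\beta)=-\log m$. Hence $-\log m\le w\le0$, and

$$W(X|X^-)=E\{\log|X|\}+w.\tag{2}$$

If $b$ attains $w$, then $\log(b,X)$ and $\log|X|$ differ by an integrable variable. Thus the existence of $E\{\log|X|\}$ is exactly the condition for the optimum expected log return to be defined.

**LEMMA 2** (Rounding). *For each $k\ge1$ there are a finite set $\mathscr B_k$ of portfolios with positive rational coordinates and a Borel map $\rho_k:\mathscr B\to\mathscr B_k$ such that*

$$h_t(b)\le h_t(\rho_k(b))+m/k,\qquad b\in\mathscr B.\tag{3}$$

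*Moreover, $-\log(k+m)\le h_t(c)\le0$ for all $c\in\mathscr B_k$.*

PROOF. Set $a^j=1+\lfloor kb^j\rfloor$ and $\rho_k(b)=a/|a|$, and let $\mathscr B_k$ be the range of $\rho_k$. Since $|a|\le k+m$, this range is finite, and the $j$th coordinate of $\rho_k(b)$ is at least $\max(1,kb^j)/(k+m)$. Both assertions follow, since $\log(1+m/k)\le m/k$. □

Both halves of the proof use the bounded random variable

$$g_k=\max_{c\in\mathscr B_k}E\{h_0(c)|\mathscr F_0\}.$$

If $c_t$ is $\mathscr F_t$-measurable with values in $\mathscr B_k$, then by stationarity

$$E\{h_t(c_t)|\mathscr F_t\}=\sum_{c\in\mathscr B_k}1\{c_t=c\}\,E\{h_t(c)|\mathscr F_t\}\le g_k\circ T^t.\tag{4}$$

Equality holds when $c_t$ is the first maximizer in a fixed ordering of $\mathscr B_k$. Take expectations at $t=0$. The case of equality gives the first inequality below, and (3) with (4) gives the second:

$$E\{g_k\}\le w\le E\{g_k\}+m/k.\tag{5}$$

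**THEOREM 1.** *Every strategy for which $b_t$ is $\mathscr F_t$-measurable satisfies*

$$\limsup_n\frac1n\log\frac{S_n}{A_n}\le w\quad a.s.$$

PROOF. Fix $k$ and put $V_t=h_t(\rho_k(b_t))$. These variables are uniformly bounded, and $V_t$ is $\mathscr F_{t+1}$-measurable. By (3) and (4),

$$h_t(b_t)\le\big(V_t-E\{V_t|\mathscr F_t\}\big)+g_k\circ T^t+m/k.$$

The time average of the first term tends to $0$ by Lemma 1. That of the second tends to $E\{g_k\}\le w$ by Birkhoff's theorem. Let $k\to\infty$. □

### 2.2. *A universal strategy.*

A *table of order $l$* is a map $f$ from the binary $l\times l$ matrices to the portfolios with positive rational coordinates. There are countably many tables of all orders. List them effectively as $f_1,f_2,\dots$.

Open an account with initial capital $2^{-i}$ for each $i\ge1$. If $f_i$ has order $l$, this account uses the portfolio

$$b_t^{(i)}=\begin{cases}\beta,&t<\max(i,l),\\ f_i(Z_t^l),&t\ge\max(i,l).\end{cases}$$

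Its growth factor $S_n^{(i)}=\prod_{0\le t<n}(b_t^{(i)},X_t)$ lies in $(0,A_n]$. The total capital and the overall portfolio are

$$\hat S_t=\sum_{i\ge1}2^{-i}S_t^{(i)},\qquad \hat b_t=\frac1{\hat S_t}\sum_{i\ge1}2^{-i}S_t^{(i)}b_t^{(i)}.\tag{6}$$

Indeed, $\hat S_0=1$ and $(\hat b_t,X_t)=\hat S_{t+1}/\hat S_t$. This strategy is nonanticipating and does not depend on the law of the market.

**THEOREM 2** (Universal portfolio selection). *In every stationary ergodic market, the strategy (6) satisfies*

$$\frac1n\log\frac{\hat S_n}{A_n}\to w\quad a.s.\tag{7}$$

*Consequently, $n^{-1}\log\hat S_n\to W(X|X^-)$ a.s.*

PROOF. Fix $k$ and $l$. For each context $z$ of positive probability, choose $f(z)\in\mathscr B_k$ to maximize $E\{h_0(c)|Z_0^l=z\}$ over $c\in\mathscr B_k$. For other $z$, choose $f(z)\in\mathscr B_k$ arbitrarily. This table is $f_i$ for some $i$, and $\hat S_n\ge2^{-i}S_n^{(i)}$. Birkhoff's theorem for the bounded variable $h_0(f(Z_0^l))$ therefore gives

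$$\liminf_n\frac1n\log\frac{\hat S_n}{A_n}\ \ge\ E\{h_0(f(Z_0^l))\}\ =\ E\Big\{\max_{c\in\mathscr B_k}E\{h_0(c)|\mathscr G_l\}\Big\}\quad\text{a.s.}$$

The maximum is over a finite set. By Lévy's theorem and bounded convergence, the right side tends to $E\{g_k\}$ as $l\to\infty$. By (5), $E\{g_k\}\to w$ as $k\to\infty$. Together with Theorem 1, this proves (7).

Finally, $n^{-1}\log A_n\to E\{\log|X|\}$ a.s. by Birkhoff's theorem. Add this to (7) and use (2). □

This completes the solution of Problem 1.

### 2.3. *Consequences and remarks.*

A nonanticipating strategy $\{b_t^*\}$ is log-optimum if

$$E\{h_t(b)|X^t\}\le E\{h_t(b_t^*)|X^t\}\quad\text{a.s.}\tag{8}$$

for all $t$ and all $\sigma(X^t)$-measurable portfolios $b$. This is the usual definition, normalized so that it remains meaningful when $\log|X|$ is not integrable. Let $S_n^*$ be the capital of such a strategy.

**COROLLARY 1** (Algoet and Cover). *Almost surely, $n^{-1}\log(\hat S_n/S_n^*)\to0$, and hence $n^{-1}\log S_n^*\to W(X|X^-)$.*

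PROOF. We use the standard Kuhn–Tucker argument. Taking $b=\beta$ in (8) shows that $h_t(b_t^*)$ is integrable, so $R_t=(\hat b_t,X_t)/(b_t^*,X_t)$ is finite a.s. Taking $b=(1-\delta)b_t^*+\delta\hat b_t$ with $0<\delta\le\frac12$ gives

$$E\{\delta^{-1}\log(1-\delta+\delta R_t)\,|\,X^t\}\le0.$$

The integrand is at least $-2$ and tends to $R_t-1$ as $\delta\to0$. By Fatou's lemma, $E\{R_t|X^t\}\le1$, whence $E\{\hat S_n/S_n^*\}\le1$ for all $n$.

It follows that $\sum_nn^{-2}\hat S_n/S_n^*<\infty$ a.s., so $S_n^*\ge\hat S_n/n^2$ eventually. Now (7) and Theorem 1 yield $n^{-1}\log(S_n^*/A_n)\to w$ a.s. Compare with (7). □

REMARK 1. Relation (7) and the first assertion of Corollary 1 hold even if $E\{\log|X|\}$ does not exist, since their proofs do not use this expectation.

REMARK 2. No infinite sum has to be evaluated in (6). The accounts with $i>t$ use $\beta$ through period $t$, and so act as one account with initial capital $2^{-t}$. Thus $\hat b_t$ is an explicit weighted average of $t+1$ portfolios. We make no claim about performance over short horizons.

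REMARK 3. Suppose side information $Y_t$ in a Polish space is revealed before period $t$, and $\{(X_t,Y_t)\}$ is stationary ergodic. Form the fields $\mathscr F_t$ and the contexts from the pairs $(X_s,Y_{s+1})$, $s<t$. The proof is unchanged, and the strategy attains the maximum growth exponent given $X^-$ and $(\dots,Y_{-1},Y_0)$.

## 3. Universal gambling schemes.

Let $\{J_t\}$ be stationary ergodic with values in $\{1,\dots,m\}$ and entropy rate $H(J|J^-)=E\{-\log P(J_0|J^-)\}$. Betting on $J_t$ at uniform odds is investment in the market $X_t=me_{J_t}$, where $e_j$ is the $j$th unit vector. Put $\hat P(j|J^t)=\hat b_t^j$. By Remark 2, this is a computable rational-valued function of $j$ and $J^t$.

**COROLLARY 2.** *For every stationary ergodic $\{J_t\}$,*

$$\frac1n\log\prod_{0\le t<n}\big[m\hat P(J_t|J^t)\big]\to\log m-H(J|J^-)\quad a.s.$$

PROOF. Here $|X|=m$, and every $\mathscr F_0$-measurable portfolio $b$ satisfies $E\{h_0(b)|\mathscr F_0\}=\sum_jP(j|J^-)\log b^j$. By Jensen's inequality, this is largest when $b^j=P(j|J^-)$. Thus $w=-H(J|J^-)$, and Theorem 2 applies. □

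In this market, Corollary 1 gives the Shannon–McMillan–Breiman theorem, which has not been used above.

## 4. Universal prediction schemes.

Now let $\{X_t\}$ be stationary with values in a Polish space. Ergodicity is not needed. Following Morvai, Yakowitz and Györfi (1996), we take one sample after the latest recurrence of each of a sequence of contexts, and average. That idea and the martingale argument are theirs. The modest simplification here is to fix the context orders in advance, which removes their recursively defined stopping times. The search for a recurrence is cut off at a fixed depth, as in the weakly consistent scheme of Morvai, Yakowitz and Algoet (1997).

Let $\tau(l)=\inf\{s\ge1:Z_{-s}^l=Z_0^l\}$, with $\inf\varnothing=\infty$.

**LEMMA 3.** *For all $l,n\ge1$ and every Borel set $C$,*

$$P\{\tau(l)>n\}\le2^{l^2}/n,\tag{9}$$

$$P\{\tau(l)\le n,\ X_{-\tau(l)}\in C\,|\,\mathscr G_l\}\le P\{X\in C|\mathscr G_l\}\quad a.s.\tag{10}$$

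PROOF. Drop $l$ from the notation and fix a context $z$. The $n$ events

$$\{Z_t=z,\ Z_{t-s}\ne z\text{ for }1\le s\le n\},\qquad0\le t<n,$$

are disjoint, and each has probability $P\{Z_0=z,\tau>n\}$. This probability is therefore at most $1/n$. Summing over $z$ proves (9).

By stationarity, the event $\{Z_0=z,\ \tau=s,\ X_{-s}\in C\}$ has the same probability as

$$\{Z_0=z,\ X_0\in C,\ Z_s=z,\ Z_r\ne z\text{ for }0<r<s\}.$$

As $s$ varies, these are disjoint subsets of $\{Z_0=z,\ X_0\in C\}$. Summing over $1\le s\le n$ proves (10). □

Define $l_1=1$, $n_k=2^{k+l_k^2}$ and $l_{k+1}=l_k+n_k$. With $\tau_k=\tau(l_k)$, put

$$\hat P_k=\frac1k\sum_{1\le i\le k}\delta_{X_{-\min(\tau_i,n_i)}}.$$

This measure depends only on the last $l_{k+1}$ observations. We may therefore set $\hat P(dx|X^{-t})=\hat P_k$ for $l_{k+1}\le t<l_{k+2}$, with an arbitrary choice for $t<l_2$.

**THEOREM 3** (Universal prediction). *Almost surely, $\hat P_k$ converges weakly to the regular conditional distribution $P(dx|X^-)$.*

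PROOF. By (9) and the Borel–Cantelli lemma, $\tau_k\le n_k$ eventually a.s. Let $C$ be the complement of a finite union of the sets $O_i$, and put

$$V_k=1\{\tau_k\le n_k,\ X_{-\tau_k}\in C\}.$$

Once $l_{k+1}$ exceeds the indices of those $O_i$, the variable $V_k$ is $\mathscr G_{l_{k+1}}$-measurable. Lemma 1 applied from that point on, followed by (10) and Lévy's theorem, gives

$$\limsup_k\hat P_k(C)=\limsup_k\frac1k\sum_{1\le i\le k}E\{V_i|\mathscr G_{l_i}\}\le P(C|X^-)\quad\text{a.s.}$$

There are countably many such sets $C$, so this holds for all of them outside one null set. Every closed set $F$ is the intersection of a decreasing sequence of them. Hence, outside that null set, $\limsup_k\hat P_k(F)\le P(F|X^-)$ for all closed $F$. By the portmanteau theorem [Billingsley (1999), Theorem 2.1], this is equivalent to weak convergence. □
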